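# How many moments can a given number of mean–variance scenarios control?

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We count the moments that a robust mean–variance investor ranks correctly when each of $I$ scenarios comes from a large sample.
- The worst case over the scenarios handles about $\log I$ moments and then reverses a preference.
- The best convex set of scenario mixtures handles about $2(\sqrt3-1)I$ moments.
- The constant is sharp.

**Abstract.** Kim, Fabozzi, Cheridito and Fox (2014) found that the worst case over $I$ sampled mean–covariance pairs rewards skewness and penalizes kurtosis. We ask how far this alternation can be continued with the same $I$ pairs. Returns are i.i.d., with a density and enough finite moments. We compare expected objectives and expected optimal portfolios, holding lower moments equal, as the sample size per pair tends to infinity. For large $I$, the original uncertainty set gives the desired signs for $(1+o(1))\log I$ moments. The maximum over all convex sets of mixtures of the pairs, with weights specified in advance, is $(2\sqrt3-2+o(1))I$. The results concern the signs of the leading effects and not their sizes.

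*JEL classification:* G11, C61, C65

*Keywords:* Robust portfolio, Higher moments, Uncertainty set, Linear programming bound

## 1. Introduction

An investor with risk aversion $\beta>0$ who knows the mean $\mu$ and covariance matrix $\Sigma$ of $n$ returns can solve the Markowitz problem

$$\max_{w\in C}\ \mu'w-\beta w'\Sigma w, \tag{1}$$

where $C$ is a convex subset of the budget hyperplane. Under standard assumptions, investors also like odd moments and dislike even ones (Scott and Horvath, 1980; Eeckhoudt and Schlesinger, 2006). Problem (1) ignores these tastes.

Kim et al. (2014) recover the first two of them through robustness. They compute sample means and covariances $(\hat\mu_i,\hat\Sigma_i)$, $i=1,\dots,I$, from $J$ observations each, and optimize against the worst of these scenarios. For large samples, this favors a high third moment and a low fourth moment. They suggest extending the argument to higher orders.

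Each scenario adds a quadratic function to the optimization problem, so scenarios are costly. This raises a design question: *given $I$ scenarios, how many moments can any uncertainty set built from them control?*

We answer it for sets of mixtures of the scenarios, letting first $J$ and then $I$ tend to infinity. To control $m$ moments, the original set needs $e^{(1+o(1))m}$ scenarios. The best set needs

$$\left(\frac{1+\sqrt3}{4}+o(1)\right)m\approx0.683\,m .$$

Robustness over a small divergence ball is known to act as a variance penalty (Lam, 2016; Gotoh et al., 2018), and He and Lam (2021a) compute further terms. He and Lam (2021b) integrate Edgeworth expansions over a fixed number of batches to study confidence intervals. Our first theorem uses the same technique. For rank-dependent utility, Wang and Wu (2024) show that consistency with stochastic dominance beyond order two leaves only mixtures of expected and worst-case utility. We know of no earlier bound relating the number of scenarios to the number of correctly signed moments.

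## 2. Models and theories

Let $I\ge2$, and let all $IJ$ observations be independent copies of a return vector $r\in\mathbb R^n$. Sample covariances use the divisor $J-1$. A *design* is a nonrandom compact convex subset $P$ of the probability simplex $\mathcal S_I\subset\mathbb R^I$ with more than one point. Its uncertainty set is $\{\sum_ip_i(\hat\mu_i,\hat\Sigma_i):p\in P\}$, and its robust problem is

$$\max_{w\in C}f_P(w),\qquad f_P(w)=\min_{p\in P}\sum_ip_if_i(w),\qquad f_i(w)=\hat\mu_i'w-\beta w'\hat\Sigma_iw. \tag{2}$$

The objective is concave. The choice $P=\mathcal S_I$ is the model of Kim et al. (2014).

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $H_k=(-1)^k\phi^{(k)}/\phi$ be the Hermite polynomials. For a standard normal vector $Z\in\mathbb R^I$, put

$$A_P(z)=\max_{p\in P}p'z,\qquad c_k(P)=\mathbb E\Big[A_P(Z)\sum_iH_k(Z_i)\Big],\quad k\ge2 .$$

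Write $\mu_j(w)$ for the $j$th central moment of $w'r$, and $\eta(w)$ for the standard deviation of $w'r-\beta(w'r-w'\mu)^2$. We begin by showing that $c_k$ governs the moments of orders $2k-1$ and $2k$.

**Theorem 2.1.** *Fix $P$ and $k\ge3$. Consider two return vectors with densities and finite moments of order $2k$, whose mixed moments agree up to order $2k-2$. Let $\Delta$ denote the value for the first minus the value for the second. For $w\ne0$, put*

$$D_k(w)=\frac{\beta^{k-1}}{k!\,\eta(w)^{k-1}}\big(k\,\Delta\mu_{2k-1}(w)-\beta\,\Delta\mu_{2k}(w)\big).$$

*Then, as $J\to\infty$,*

$$J^{(k-1)/2}\,\Delta\mathbb Ef_P(w)\to c_k(P)D_k(w). \tag{3}$$

*Suppose also that $C$ is compact and that the solution $w^*$ of (1) is interior to $C$ relative to the budget hyperplane. Then the solution $\hat w$ of (2) satisfies*

$$J^{(k-1)/2}\,\Delta\mathbb E\hat w\to c_k(P)\,\Omega\nabla D_k(w^*), \tag{4}$$

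*where $\Omega$ is the pseudoinverse of $2\beta\Pi\Sigma\Pi$ and $\Pi$ is the orthogonal projection onto the vectors with zero sum.*

**Proof.** Let $W=(a_i,B_i)_{i\le I}$, where $a_i$ and $B_i$ are the sums over sample $i$ of $r-\mu$ and $(r-\mu)(r-\mu)'-\Sigma$, divided by $\sqrt J$. Since $\hat\Sigma_i=\frac J{J-1}(\Sigma+B_i/\sqrt J-a_ia_i'/J)$, we can write

$$f_P(w)=\mu'w-\beta w'\Sigma w-J^{-1/2}A_P(L(w)),$$

$$L_i(w)=L_i^0(w)+O\big(J^{-1/2}(1+|W|^2)\big),\qquad L_i^0(w)=\beta w'B_iw-a_i'w .$$

The error bound is uniform on bounded sets of $w$ and also holds for gradients.

We use the following form of the Edgeworth theorem (Bhattacharya and Ranga Rao, 1976, Section 19). Suppose that centered i.i.d. vectors have $k$ finite moments and that some partial sum has a density. Then the expansion of their normalized sum through order $J^{-(k-2)/2}$ has error $o(J^{-(k-2)/2})$ in total variation weighted by $1+|W|^k$.

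The density condition holds here with $n+1$ summands. Indeed, the map from the observations to $W$ is polynomial and its range has interior points, so it is a submersion almost everywhere. In particular, $\eta(w)>0$.

The summands for the two return vectors have equal cumulants below order $k$. Hence $J^{(k-2)/2}$ times the difference between the two laws of $W$ converges in this weighted norm. Its limit $\tau$ is the Edgeworth term that is linear in the difference of the $k$th cumulants. The image of $\tau$ under $W\mapsto L^0(w)/\eta(w)$ has density

$$\frac{\Delta\mathbb EY^k}{k!\,\eta(w)^k}\sum_iH_k(z_i)\prod_j\phi(z_j),\qquad Y=\beta\{(w'r-w'\mu)^2-w'\Sigma w\}-(w'r-w'\mu).$$

Since $\Delta\mathbb EY^k=\beta^k\Delta\mu_{2k}-k\beta^{k-1}\Delta\mu_{2k-1}$, we obtain

$$\int A_P(L^0(w))\,d\tau=-c_kD_k(w). \tag{5}$$

This proves (3).

The solution $\hat w$ is almost surely unique for $J>n$. Choose a measurable maximizer for every value of $W$, and put $\zeta_J=\sqrt J(\hat w-w^*)$. Comparing $\hat w$ with $w^*$ gives $\beta\zeta_J'\Sigma\zeta_J\le O(1+|W|^2)|\zeta_J|$. Thus $|\zeta_J|=O(1+|W|^2)$.

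For almost every $W$, the convex function $A_P$ is differentiable at $L^0(w^*)$. For such $W$, the first-order condition and upper semicontinuity of the subdifferential give $\zeta_J\to-\Omega\nabla(A_P\circ L^0)(w^*)$. Dominated convergence and differentiation of (5) yield (4). ∎

With four moments, the same representation and the central limit theorem give

$$\mathbb Ef_P(w)=\mu'w-\beta w'\Sigma w-c_2\eta(w)/\sqrt J+o(J^{-1/2}).$$

Here $\eta^2=\mu_2-2\beta\mu_3+\beta^2(\mu_4-\mu_2^2)$, and $c_2=\mathbb EA_P(Z)>0$ by homogeneity. Every design therefore has the preference for skewness and against kurtosis found by Kim et al. (2014).

Taking $n=1$ in (3) compares any two portfolio returns that meet the hypotheses. If $c_k>0$, moment $2k-1$ is rewarded and moment $2k$ is penalized. If $c_k<0$, both preferences are reversed, and so is the portfolio shift (4).

We say that $P$ *controls $2K$ moments* if $c_2,\dots,c_K>0$, and write $m(P)$ for the supremum of such $2K$. The next result determines this number for the original model.

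**Theorem 2.2.** *Let $x_j$ be the largest zero of $H_j$, $j\ge1$. Then $c_{j+1}(\mathcal S_I)>0$ whenever $\Phi(x_j)^I<1/2$. As $I\to\infty$,*

$$m(\mathcal S_I)=\log I+2^{2/3}\alpha(\log I)^{1/3}-\tfrac12\log\log I+O(1),$$

*where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function. Moreover, $c_k(\mathcal S_I)<0$ for some $k$ with $2k=m(\mathcal S_I)+O(1)$.*

**Proof.** Let $M=\max_iZ_i$ and let $b$ be its median. Gaussian integration by parts gives $c_{j+1}=\mathbb EH_j(M)$.

By Ehrhard's (1983) inequality, $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Thus $x\mapsto\Phi^{-1}(\Phi(x)^I)$ is concave. Its inverse $T$ is convex and increasing, $T(0)=b$, and $T(Z_1)$ has the law of $M$.

If $x_j<b$ and $z>0$, then $T(z)+T(-z)\ge2b$ implies $T(z)-x>|T(-z)-x|$ for every zero $x$ of $H_j$. Multiplying over the zeros gives $H_j(T(z))>|H_j(T(-z))|$. Hence $c_{j+1}>0$.

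For the reversal, we use the normal tail formula and the expansion of $x_j$ (Olver et al., 2010, Section 18.16):

$$b^2=2\log I-\log\log I+O(1),\qquad x_j^2=4j-4\alpha j^{1/3}+O(1). \tag{6}$$

Let $\bar y$ be the mean of the density proportional to $\rho(y)=\exp(-y/2-e^{-y}\log2)$. Take the first $j$ for which $y_I:=b(x_j-b)\ge|\bar y|+1$. By (6), $y_I$ is bounded.

Let $u$ be the multiple of $H_j(x)e^{-x^2/4}$ with $u'(x_j)=1$. Then $c_{j+1}$ is a positive multiple of $\int U_I\rho_I\,dy$, where

$$U_I(y)=b\,u(b+y/b),\qquad\rho_I(y)=\Phi(b+y/b)^{I-1}e^{-y/2-y^2/(4b^2)}.$$

We have $u''+(j+\frac12-\frac{x^2}4)u=0$ and $j=b^2/4+o(b^2)$. Therefore $U_I(y)-(y-y_I)\to0$ locally uniformly. Also $\rho_I\to\rho$.

To the right of $x_j$, the function $u$ is positive, first concave and then convex, and tends to zero. Hence $0\le u(x_j+t)\le t$ for $t\ge0$. Factoring $H_j$ gives $|u(x_j-t)|\le e^{x_jt}u(x_j+t)$. It follows that $|U_I(y)|=O((1+|y|)(1+e^{-2y}))$.

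For $y\ge0$ we have $\rho_I(y)\le e^{-y/2}$. For $y\le0$ we have $\rho_I(y)=O(e^{3y})$ uniformly in large $I$, because $\rho_I$ is log-concave and $(\log\rho)'\to\infty$ at $-\infty$. Dominated convergence now gives

$$\int U_I\rho_I\,dy=(\bar y-y_I)\int\rho\,dy+o(1)<0 .$$

Both this $j$ and the first $j$ with $c_{j+1}\le0$ satisfy $x_j^2=b^2+O(1)$. The latter equals $m(\mathcal S_I)/2$. Solving (6) for $j$ finishes the proof. ∎

To optimize over designs, we need some geometry. Put $d=I-1$ and $V=\{z\in\mathbb R^I:\sum_iz_i=0\}$. The unit vectors $v_i=\sqrt{I/d}\,(e_i-\mathbf 1/I)$ satisfy

$$v_i'v_j=-1/d\quad(i\neq j),\qquad\sum_i(v_i'z)^2=(I/d)|z|^2\quad(z\in V).$$

The projection of $Z$ onto $V$ is $G=Xv_1+R\omega$. Here $X$ is standard normal, $R^2$ is $\chi^2_{d-1}$, $\omega$ is uniform on the unit sphere of $V\cap v_1^\perp$, and the three are independent.

Let $\bar z$ be the average of the coordinates of $z$. The function $A_P(z)-\bar z$ depends only on the projection of $z$ onto $V$. Averaging it over permutations gives a symmetric, convex, positively homogeneous function $N$ on $V$ and leaves every $c_k$ unchanged. Since $\mathbb E[H_k(Z_1)\mid G]=(d/I)^{k/2}H_k(X)$,

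$$c_k=I(d/I)^{k/2}\gamma_k(N),\qquad\gamma_k(N):=\mathbb E[N(G)H_k(X)],\qquad d\,\gamma_2=\mathbb EN(G). \tag{7}$$

Conversely, every nonzero such $N$ is the support function of a compact convex subset of $V$ with more than one point. A small multiple of that set, translated by $\mathbf 1/I$, is a design.

We also use three facts about the Gegenbauer polynomials $C_l^\nu$ with $\nu>1$.

**(a)** Let $u$ be the multiple of $\cos^\nu\theta\,C_l^\nu(\sin\theta)$ with $\int_{-\pi/2}^{\pi/2}u^2=1$. Then

$$u''+Qu=0,\qquad Q=(l+\nu)^2-\nu(\nu-1)/\cos^2\theta .$$

The Gauss rule for $\cos^{2\nu}\theta\,d\theta$ is exact for polynomials in $\sin\theta$ of degree below $2l$. Its nodes are the interior zeros $\theta_i$ of $u$, and its weights are $\lambda_i=2(l+\nu)\cos^{2\nu}\theta_i/u'(\theta_i)^2$ (Szegő, 1975, Sections 4.7 and 15.3).

**(b)** A product $C_i^\nu C_j^\nu$ is a nonnegative combination of the $C_l^\nu$ (Dougall's formula; Olver et al., 2010, Section 18.18).

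**(c)** If $y_1<\dots<y_j$ are the zeros of an orthogonal polynomial, each partial product $\prod_{i\le i_0}(y-y_i)$ is a nonnegative combination of the monic polynomials of the same family (Cohn and Kumar, 2007, Theorem 3.1).

The next two theorems form our main result. The first applies the Hermite interpolation method of Cohn and Kumar (2007) to a constraint imposed by convexity.

**Theorem 2.3.** *Let $\kappa>\sqrt3-1$. For all sufficiently large $I$, every design has $c_k(P)<0$ for some even $k\le\kappa I$.*

**Proof.** Put $\nu=(I-4)/2$ and $l=2\lfloor\kappa I/4\rfloor$. Suppose that, along a sequence $I\to\infty$, there are designs with $\gamma_{2j+2}\ge0$ for all $j<l$.

*Step 1: an upper bound from convexity.* The function $\psi(t)=\mathbb EN(tv_1+\omega)$ is convex and Lipschitz, so $\psi''$ is a finite positive measure.

For fixed $x$, the function $\rho\mapsto\mathbb EN(xv_1+\rho\omega)$ is even and convex. Hence $\rho\psi(x/\rho)$ is nondecreasing in $\rho>0$, which means that $\psi(t)-t\psi'(t)\ge0$. Letting $t\to\pm\infty$, and then using Jensen's inequality $\mathbb EN(R\omega)\le\mathbb EN(G)$, we get

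$$\int|t|\,\psi''(dt)\le2\psi(0)\le2d\gamma_2/\mathbb ER. \tag{8}$$

Let $\sigma$ be the image of $(1+t^2)^{-\nu-1}\psi''(dt)$ under $y=t^2/(1+t^2)$. We have $\gamma_k=\mathbb E[R\psi(X/R)H_k(X)]$. Integrating by parts twice in $X$ and rescaling $R$, which has $2\nu+2$ degrees of freedom, gives

$$\gamma_{2j+2}=\int\mathbb E[(H_{2j}\phi)(tR)]\,\psi''(dt)=\frac1{\sqrt{2\pi}}\int\mathbb EH_{2j}(\sqrt yR)\,\sigma(dy). \tag{9}$$

Let $\sigma_0$ be the image of $\cos^{2\nu}\theta\,d\theta$, $|\theta|<\pi/2$, under $y=\sin^2\theta$. Scale $N$ so that $\sigma$ and $\sigma_0$ have the same mass. This mass is asymptotic to $\sqrt{2\pi/I}$, so $\gamma_2\sim I^{-1/2}$. Since $\mathbb ER\sim\sqrt I$, inequality (8) becomes

$$\int\sqrt y\,(1-y)^{-\nu-3/2}\,\sigma(dy)\le2+o(1). \tag{10}$$

*Step 2: positivity.* The orthogonal polynomials of $\sigma_0$ are $p_j(y)=(-1)^j{}_2F_1(-j,j+\nu;\frac12;y)$. They are positive multiples of $C_{2j}^\nu(\sqrt y)$.

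With $(a)_i$ the rising factorial, define a linear map by $\mathcal Tx^i=\frac{(\nu+1)_i}{(1/2)_i}y^i$. Since $\mathbb ER^{2i}=2^i(\nu+1)_i$,

$$\mathbb EH_{2i}(\sqrt yR)=(2i-1)!!\;\mathcal T(x-1)^i .$$

Also, $p_j$ is the image under $\mathcal T$ of $(-1)^j{}_2F_1(-j,j+\nu;\nu+1;x)$. By the Chu–Vandermonde identity, the $i$th derivative of this polynomial at $x=1$ is

$$\frac{(-1)^j(-j)_i(j+\nu)_i(1-j)_{j-i}}{(\nu+1)_j}\ge0,\qquad0\le i\le j.$$

Thus (9) implies $\int p_j\,d\sigma\ge0$ for $j<l$.

*Step 3: interpolation.* Let $B$ be a Bernstein polynomial of $\sqrt y$ of fixed degree. By concavity, $0\le B\le\sqrt y$. For large $I$, the function $F(y)=B(y)(1-y)^{-\nu-3/2}$ has nonnegative Taylor coefficients at zero.

Let $\tilde F$ be the polynomial of degree below $l$ that matches $F$ and $F'$ at the zeros of $p_{l/2}$. The interpolation remainder formula gives $\tilde F\le F$ on $[0,1)$.

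Write $\tilde F$ in Newton form, with the doubled nodes in increasing order. Its coefficients are nonnegative, and each basis polynomial is a product of two partial products as in (c). By (b) and (c), $\tilde F$ is a nonnegative combination of $p_0,\dots,p_{l-1}$. Step 2 and (a) therefore give

$$\int F\,d\sigma\ge\int\tilde F\,d\sigma\ge\int\tilde F\,d\sigma_0=\sum_{i=1}^l\frac{2(l+\nu)}{u'(\theta_i)^2}\,\frac{B(\sin^2\theta_i)}{\cos^3\theta_i}. \tag{11}$$

*Step 4: the limit of the sum.* Define $\theta^*\in(0,\pi/2)$ by $\cos\theta^*=1/(1+\kappa)$. On a compact interval $[-\theta_0,\theta_0]\subset(-\theta^*,\theta^*)$, the function $Q/(l+\nu)^2$ converges with all derivatives to $1-\cos^2\theta^*/\cos^2\theta>0$.

On this interval write $u=aQ^{-1/4}\sin\xi$ and $u'=aQ^{1/4}\cos\xi$. Then

$$\xi'=\sqrt Q+\frac{Q'}{4Q}\sin2\xi,\qquad(\log a)'=-\frac{Q'}{4Q}\cos2\xi .$$

Since $\sqrt Q$ has order $I$, integration by parts gives $a=a(0)(1+o(1))$ uniformly. The spacing of the zeros near $\theta_i$ is $(\pi+o(1))/\sqrt{Q(\theta_i)}$. Furthermore,

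$$1\ge\int_{-\theta_0}^{\theta_0}u^2\,d\theta=\big(\tfrac12+o(1)\big)a(0)^2\int_{-\theta_0}^{\theta_0}Q^{-1/2}\,d\theta .$$

We have $\int_{-\theta^*}^{\theta^*}(1-\cos^2\theta^*/\cos^2\theta)^{-1/2}d\theta=\pi$. Letting $\theta_0\uparrow\theta^*$ shows that $a(0)^2\le(2/\pi+o(1))(l+\nu)$.

Consequently, on each such compact interval, $2(l+\nu)/u'(\theta_i)^2$ is at least $1-o(1)$ times the spacing. All terms in (11) are nonnegative, so comparison with Riemann sums and (10) yield

$$2\ge\int_{-\theta^*}^{\theta^*}\frac{B(\sin^2\theta)}{\cos^3\theta}\,d\theta .$$

As the degree of $B$ grows, the right side tends to $\tan^2\theta^*=(1+\kappa)^2-1>2$. This is a contradiction. ∎

The bound is attained, and by designs whose objective is described by two functions of one variable.

**Theorem 2.4.** *Let $0<\kappa<\sqrt3-1$ and $K=\lfloor\kappa I\rfloor$. For all sufficiently large $I$, every pattern of signs in $\{-,0,+\}$ for $(c_3,\dots,c_K)$ is realized by a design. Its function $N$ can be taken to be a positive multiple of*

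$$|z|\Big(h(\|x\|_4)+\sum_ig(x_i)\Big),\qquad x_i=v_i'z/|z|, \tag{12}$$

*for suitable functions $h$ and $g$. Together with Theorem 2.3, this gives*

$$\lim_{I\to\infty}\frac1I\max_Pm(P)=2(\sqrt3-1).$$

**Proof.** Choose $\kappa'>\kappa$ and $0<s_0<s_1<s_2<s_3<\sqrt{2/3}$ with $s_0^2>1-(1+\kappa')^{-2}$. This is possible because $(1+\kappa)^2<3$. Implied constants depend only on these choices and on fixed cutoff functions. Let $\|\cdot\|$ be the norm of $C^3[-s_2,s_2]$.

For a positively homogeneous $N$, put $\bar N(s)=\mathbb EN(sv_1+\sqrt{1-s^2}\,\omega)$. Then $\gamma_k(N)=\Gamma_k(\bar N)$, where

$$\Gamma_k(\xi)=\mathbb E\big[|G|\,\xi(X/|G|)H_k(X)\big]=\int_{-1}^1\xi(s)q_k(s)(1-s^2)^{(d-3)/2}ds .$$

By polar coordinates, $q_k$ is a polynomial of exact degree $k$.

Let $\mathcal E$ be the span of $\sqrt{1-s^2}$, $s$ and $s^2/\sqrt{1-s^2}$. For these three functions, $|G|\xi(X/|G|)$ equals $R$, $X$ and $X^2/R$. Hence $\Gamma_k$ vanishes on $\mathcal E$ for $k\ge3$.

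*Step 1: a convex function whose average is almost in $\mathcal E$.* The function $h_0(s)=(1-s^2/2)/\sqrt{1-s^2}$ belongs to $\mathcal E$, and

$$h_0'=\frac{s^3}{2(1-s^2)^{3/2}},\qquad h_0-sh_0'=\frac{1-\frac32s^2}{(1-s^2)^{3/2}} .$$

Multiply $h_0''$ by a smooth cutoff with values in $[0,1]$, equal to one on $[0,s_2]$ and zero beyond $s_3$. Integrating twice gives a smooth, convex, nondecreasing $h$ on $[0,\infty)$ that equals $h_0$ on $[0,s_2]$. It satisfies $h-sh'\ge\delta:=h_0(s_3)-s_3h_0'(s_3)>0$.

Put $N_0(z)=|z|h(\|x\|_4)$. The map $(a,b)\mapsto ah(b/a)-\delta a$ is convex and nondecreasing in both arguments. Composing it with two norms shows that $N_0-\delta|z|$ is convex.

At $z=sv_1+\sqrt{1-s^2}\,\omega$, we have $x_1(s)=s$ and $x_j(s)=-s/d+\sqrt{1-s^2}\,v_j'\omega$ for $j\ge2$. With $b_j=1/d+|v_j'\omega|$ for $j\ge2$,

$$\|x_j(\cdot)\|=O(b_j),\qquad\sum_jb_j^2=O(1),\qquad\mathbb Eb_j^p=O(d^{-p/2})\quad(p=3,4). \tag{13}$$

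For $1\le j\le4$, we have $h^{(j)}(s)=O(s^{4-j})$ on $[0,2]$. By Hölder's inequality, the $j$th derivative of $\|x\|_4$ has norm $O(\|x\|_4^{1-j})$ as a multilinear form on $\ell^4$. The chain rule shows that $h(\|x\|_4)$ and its first three derivatives are bounded and Lipschitz on $\|x\|_4\le2$, uniformly in the dimension. Comparing the curve $x(s)$ with $se_1$ gives

$$\|\bar N_0-h_0\|=O\Big(\mathbb E\big(\textstyle\sum_jb_j^4\big)^{1/4}\Big)=O(d^{-1/4}). \tag{14}$$

*Step 2: corrections that preserve convexity.* Let $\mathcal G$ consist of the $g\in C^3[-1,1]$ with $g(0)=g'(0)=g''(0)=0$ and $|g'''|\le1$. Put $N_g(z)=|z|\sum_ig(x_i)$.

Along a great circle, $x_i=a_i\cos(t-t_i)$ with $\sum_ia_i^2=2I/d$. Since $|g^{(j)}(s)|\le|s|^{3-j}$, both $N_g$ and its second derivative in $t$ are $O(1)$.

A positively homogeneous function that is $C^2$ away from zero is convex if $N+d^2N/dt^2\ge0$ on every great circle. So there is an $\varepsilon>0$, independent of $d$, for which $N_0+\varepsilon N_g$ is convex and nonzero for every $g\in\mathcal G$. By (13), we also have

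$$\|\bar N_g-g\|=O\Big(\sum_j\mathbb Eb_j^3\Big)=O(d^{-1/2}). \tag{15}$$

It suffices to show that zero is an interior point of the convex set

$$\{(\gamma_k(N_0+\varepsilon N_g))_{3\le k\le K}:g\in\mathcal G\}.$$

Suppose this fails along a sequence $I\to\infty$. Separation gives a nontrivial linear combination $\Lambda$ of $\Gamma_3,\dots,\Gamma_K$ that is nonnegative on every $\bar N_0+\varepsilon\bar N_g$. Since $\mathcal G=-\mathcal G$,

$$\varepsilon|\Lambda(\bar N_g)|\le\Lambda(\bar N_0),\qquad g\in\mathcal G. \tag{16}$$

*Step 3: localization.* Write $\Lambda(\xi)=\int\xi(s)\sqrt{1-s^2}\,U(s)\,ds$. Here $U=q(s)(1-s^2)^{(d-4)/2}$, and $q$ is a nonzero polynomial of degree at most $K$. We need a restricted-range inequality of the kind studied by Mhaskar and Saff (1985), and prove it directly.

Apply (a) with $\nu=d-7/2$ and $l=\lfloor\kappa'I\rfloor$. Every node has $Q(\theta_i)>0$. Otherwise $u^2$ would be convex between that node and the nearer endpoint, and zero at both. Hence $|\sin\theta_i|\le s_0$ for large $I$. The Gauss rule then gives

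$$\int s^2p^2(1-s^2)^{d-4}ds\le s_0^2\int p^2(1-s^2)^{d-4}ds$$

for every polynomial $p$ of degree at most $l-2$. Taking $p=q,sq,s^2q,\dots$ in turn, we find

$$\int_{|s|>s_1}U^2\le(s_0/s_1)^{2(l-K-1)}\int U^2 . \tag{17}$$

The factor on the right is exponentially small in $d$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-s_1,s_1]$ and supported in $[-s_2,s_2]$. Set

$$\mathcal M=\sup\{|\Lambda(\chi\xi)|:\|\xi\|\le1\}.$$

The polynomial $U^2$ has degree at most $4d$, so Markov's inequality for polynomials gives $\sup|U|=O(d)\|U\|_{L^2}$. Bernstein's inequality for the trigonometric polynomial $q(\sin\theta)\cos^{d-4}\theta$ then gives $\|U/\sqrt{1-s^2}\|=O(d^4)\|U\|_{L^2}$.

For $\xi=U/\sqrt{1-s^2}$, inequality (17) shows that $\Lambda(\chi\xi)\ge\frac12\int U^2$. Thus $\mathcal M>0$ and $\|U\|_{L^2}=O(d^4\mathcal M)$. By (17) and Cauchy–Schwarz, uniformly in $\xi$,

$$|\Lambda(\xi)-\Lambda(\chi\xi)|\le o(\mathcal M)\sup_{|s|<1}\sqrt{1-s^2}\,|\xi(s)|. \tag{18}$$

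*Step 4: contradiction.* The supremum in (18) is $O(1)$ for $h_0$, $\bar N_0$, $\bar N_g$ and $g$. By (14),

$$\Lambda(\bar N_0)=\Lambda(\bar N_0-h_0)=o(\mathcal M).$$

Then (15), (16) and (18) give $\Lambda(\chi g)=o(\mathcal M)$ uniformly over $\mathcal G$.

Now let $\|\xi\|\le1$. There is an $e\in\mathcal E$, with bounded coefficients in the given basis, that matches $\xi$ and its first two derivatives at zero. On $[-s_2,s_2]$, the difference $\xi-e$ is a bounded multiple of an element of $\mathcal G$. Also $\Lambda(\chi e)=o(\mathcal M)$, by (18) and $\Lambda(e)=0$.

Hence $\Lambda(\chi\xi)=o(\mathcal M)$ uniformly in $\xi$. This says $\mathcal M=o(\mathcal M)$, which is impossible. ∎

The constant has a geometric reading. The ideal profile $R+X^2/(2R)$ has $\gamma_k=0$ for every $k\ge3$, so a small perturbation can select the signs. For $|X|\le\sqrt2R$, it is the support function of a spindle with radius $1-a^2/2$ at height $a$. The spindle closes at $|a|=\sqrt2$, and convexity prevents the profile from continuing further. The first $\kappa I$ coefficients depend essentially on the region $(X/R)^2\le(1+\kappa)^2-1$. That region fits inside the spindle's range up to $\kappa=\sqrt3-1$.

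The functions in (12) depend neither on the data nor on $\beta$. Once the $f_i(w)$ are known, computing the concave objective (2) takes $O(I)$ elementary operations and evaluations of $h$ and $g$.

## 3. Illustrative analysis

For small $I$, the identity $c_k(\mathcal S_I)=\mathbb EH_{k-1}(\max_iZ_i)$ gives the values in Table 1.

**Table 1.** Coefficients of the original uncertainty set.

| $I$ | $c_2$ (moments 3, 4) | $c_3$ (moments 5, 6) | $c_4$ (moments 7, 8) |
|---|---|---|---|
| 2 | $1/\sqrt\pi$ | $0$ | $-1/(2\sqrt\pi)$ |
| 3 | $3/(2\sqrt\pi)$ | $\sqrt3/(2\pi)$ | $-3/(4\sqrt\pi)$ |

Three scenarios control six moments. However, if two returns as in Theorem 2.1 agree in their first seven moments, the one with the *larger* eighth moment has the higher expected objective for all large $J$.

Kim et al. (2014) use $I=100$ in their base case. Since $x_4=(3+\sqrt6)^{1/2}$ and $\Phi(x_4)^{100}\approx0.37$, Theorem 2.2 shows that this choice controls at least ten moments.

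A Euclidean ball of weights centered at $\mathbf 1/I$ gives an ellipsoidal uncertainty set. For $N(z)=|z|$, symmetry and polar coordinates give $\gamma_3=0$ and $\gamma_4=-3\,\mathbb E|G|/(d(d+2))$. This design controls only four moments for every $I$. Rounding the uncertainty set is therefore not enough to obtain the gain in Theorem 2.4.

## 4. Conclusions and future directions

In the large-sample limit, $I$ mean–covariance pairs can control $(2\sqrt3-2+o(1))I$ moments through convex mixing, and no more. The worst case over the pairs themselves controls only $(1+o(1))\log I$. Reshaping the uncertainty set thus reduces the required number of scenarios from exponential to linear in the number of moments.

Our comparisons hold lower moments equal, and the effect of moments $2k-1$ and $2k$ has order $J^{-(k-1)/2}$. We have not bounded the sample size at which the signs emerge, nor the sizes of the coefficients of the optimal designs. Both would be needed to assess investment performance.

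The correction $g$ in (12) comes from a separation argument. It remains open whether the constant $2(\sqrt3-1)$ can be attained by an explicit design with a small second-order cone representation.
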